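# The computing time needed to use prior information on overlapping groups in sparse regression

Claude

*Autonomous unpublished manuscript*

Prior knowledge in a regression often comes as a list of groups, each known to contain a relevant predictor. We ask how much computation is needed to profit from such a list when the groups overlap. The setting is Gaussian linear regression with known variance, $s=o(d)$ relevant predictors among $d$, and a nearly isometric, efficiently computable design. Risk and time are worst cases over lists, and risk is evaluated to first order on the scale $\sigma^2s\log(d/s)/n$. Lists carrying $I$ nats of information about the support lower the minimax risk by $2\sigma^2I/n$. We prove, without any complexity assumption, that the time needed to realize this gain has the same exponent as the time needed to solve a noiseless search problem, orthogonal vectors, with $e^I$ candidate solutions. If exhaustive search has the optimal exponent, as the randomized strong exponential time hypothesis implies, the whole trade-off follows: a time budget $T$ that covers reading the input lowers the risk by $2\sigma^2\min(I,\log T)/n$ and no more. The same formula holds unconditionally for estimators limited to $T$ checks of a support against the list.

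Keywords and phrases: Computational–statistical trade-off, Minimax risk, Nonnegative garrote, Orthogonal vectors, Prior-informative group.

## 1. INTRODUCTION

Scientific findings are often reported for groups of variables. An earlier genetic study may implicate a gene or a pathway without telling which of its markers are responsible. Group lasso [28] and group bridge [17] use the grouping but not such findings, while prior lasso [21] uses findings about individual variables. Li, Mei and Jiang [22] introduced prior-informative groups, which are known to contain at least one relevant variable. Their prior group bridge method retains these groups through the group ridge penalty, also known as exclusive lasso [30, 9]. They established its oracle property for disjoint groups in fixed dimension and reported gains for weak signals.

Pathways and other annotated sets overlap, and overlap can make a list very informative. A small support that must meet many overlapping groups has little freedom. If $N$ supports of size $s$ remain possible, least squares over them has risk at most of order $\sigma^2(s+\log N)/n$ for well-conditioned designs; see [3, 18, 1] for results of this kind. Without prior information, the benchmark is $2\sigma^2s\log(d/s)/n$ [13, 25]. The first bound can be far smaller, but it calls for a combinatorial search. The question is how much of the gain a penalty, or any other fast method, can collect.

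Chandrasekaran and Jordan [10] formulated time–data trade-offs for Gaussian denoising. They gave upper bounds and left lower bounds on time aside as a major difficulty. Later lower bounds mostly rest on average-case conjectures or on restricted classes of algorithms [4, 12]. Worst-case assumptions have been used for sparse estimators with ill-conditioned designs [29] and for sparse least squares with adversarial inputs [16].

The closest work is that of Blanc et al. [5]. Assuming that NP requires exponential time, they construct concept classes whose sample complexity for efficient learners is known up to constant factors. Their reduction runs a learner on guessed labels and waits for a lucky guess, an idea that we also use. They then pass from an approximate answer to an exact one by an error-correcting code built into the class. Our problem contains no such code, and we wish to keep the leading constant of the risk.

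Our results concern nearly isometric, efficiently computable designs and the worst case over lists. Write $H=s\log(d/s)$, and call $I=H-\log N$ the information in a list. We show that approaching the minimax risk has the same time exponent as solving orthogonal vectors with $e^I$ candidate solutions. This equivalence is unconditional, and it covers randomized estimators that need not be sparse. When exhaustive search has the optimal exponent, the best risk in time $T$, for $T$ at least the input size, is

$$\frac{2\sigma^2}{n}\big\{H-\min(I,\log T)+o(H)\big\}. \tag{1}$$

In that case, if $s\to\infty$, polynomial-time methods gain nothing to first order in the worst case, even over lists that determine the support completely. We know of no earlier risk–time trade-off with a sharp constant that is derived from a worst-case problem.

Section 2 turns any estimator into a search algorithm. Section 3 turns any search algorithm into an estimator. Section 4 combines the two constructions and treats the amount of overlap and the selection of weak signals. Section 5 discusses limitations, and the Appendix contains the proofs.

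## 2. FROM ESTIMATION TO SEARCH

### 2.1 Model and prior information

Let $Y=X\beta+\varepsilon$, where $X$ is a fixed $n\times d$ matrix, $\varepsilon\sim N(0,\sigma^2I_n)$, and $\sigma$ is known. We replace $(Y,X,\beta)$ by $(Y/\sigma,X/\sqrt n,\sqrt n\beta/\sigma)$. The noise then has unit variance, and risks are in units of $\sigma^2/n$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $X_S$ for the columns of $X$ in $S$. For a vector $a$, let $a_S$ be $a$ with the entries outside $S$ set to zero, and let $a(S)=\sum_{k\in S}a_k$. Put
$$\ell=\log(d/s),\qquad H=s\ell,$$
so that $H\le\log\binom ds\le H+s$.

A *list* $\mathcal A=(A_1,\dots,A_J)$ consists of arbitrary subsets of $\{1,\dots,d\}$. The parameters for which it is correct form the set
$$\Theta(\mathcal A)=\{\beta:\ |\mathrm{supp}\,\beta|\le s,\ \beta_{A_j}\ne0\text{ for all }j\}.$$
A set is *admissible* if it has $s$ elements and meets every $A_j$. The support of each $\beta\in\Theta(\mathcal A)$ lies in an admissible set. For $\nu\in[0,1]$, let $\mathcal L(\nu)$ be the class of lists with at least one and at most $e^{\nu H}$ admissible sets. These lists carry information at least $(1-\nu)H$. The lists in $\mathcal L(0)$ determine the support.

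The *risk exponent* of an estimator on $\mathcal L(\nu)$ is
$$\limsup_{d\to\infty}\ \frac1{2H}\sup_{\mathcal A\in\mathcal L(\nu)}\ \sup_{\beta\in\Theta(\mathcal A)}E_\beta\|\hat\beta-\beta\|^2 .$$
The benchmark without prior information corresponds to the value one. We use the following conditions as $d\to\infty$.

**(C1)** The sparsity $s=s_d\ge2$ is computable in time polynomial in $\log d$. It satisfies $s_d\le s_{d+1}\le s_d+1$ and $d/s\to\infty$.

**(C2)** We have $n\le e^{o(H)}$. The entries of $X$ are binary fractions, and $n$ and each entry can be computed in time $e^{o(H)}$.

**(C3)** We have $\delta:=\max_{|U|\le3s}\|X_U^\top X_U-I\|\to0$.

Let $\tau_0=\lim(\log d)/H$. It equals $1/s$ if $s$ is eventually constant, and zero if $s\to\infty$. In the latter case every polynomial in $d$ is $e^{o(H)}$, so the orthogonal design $X=I_d$ is allowed. For constant $s$, the construction of DeVore [11] gives designs satisfying (C2) and (C3) with $n$ a power of $\log d$.

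### 2.2 Computing time and the search problem

Algorithms run on a randomized random-access machine with logarithmic costs. An estimator is a single program. It receives $d$, $X$, the incidence matrix of the list, and $Y$ rounded to $b\le e^{o(H)}$ binary places, where the program chooses $b$ from $d$. It has *time exponent* $\tau$ if, for some constant $C$, it always halts within
$$e^{(\tau+o(1))H}\{(J+2)\log(3+\|Y\|)\}^C$$
steps. We take $\tau\ge\tau_0$ throughout, which pays for reading the input.

The *search problem* involves no data. An instance has $s$ disjoint blocks $B_1,\dots,B_s$, each with at most $d/s$ candidates, together with $J$ groups of candidates. A solution picks one candidate from each block so that every group is met. The *volume* of the instance is $\prod_i|B_i|$.

Represent each candidate by the indicator vector of the groups that it misses. A solution is then a choice of $s$ vectors whose entrywise product is zero. This is the $s$-orthogonal vectors problem [27, 24].

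An algorithm *handles volume* $V$ if, on every solvable instance of volume at most $V$, it finds a solution with probability at least $1/2$. Its time exponent is defined as above, without the factor involving $Y$. For $u\in[0,1]$, let
$$W(u)=\inf\{\tau\ge\tau_0:\text{ an algorithm with time exponent }\tau\text{ handles volume }e^{uH}\text{ for all large }d\}.$$
Exhaustive search gives $W(u)\le\max(u,\tau_0)$.

### 2.3 Running an estimator on noise

Fix a list, an estimator $\hat\beta$, and $\gamma\in(0,1)$. Define a random set of predictors as follows.

1. Draw independent vectors $Z_0,\dots,Z_s\sim N(0,I_n)$.
2. For $i=1,\dots,s$, run the estimator, with fresh internal randomness, on the response $\sqrt{1-\gamma}\,Z_0+\sqrt\gamma\,Z_i$. Pick one index uniformly from $\Lambda=\{k:|\hat\beta_k|>1\}$.
3. Return the set of picked indices, or fail if some $\Lambda$ is empty.

Every response used here is pure noise. Let $Q(S)$ be the probability that this *sampler* returns $S$.

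**Theorem 1.** *Let $X$ be any design and $\hat\beta$ any estimator, possibly randomized. Let $|S|=s$, and suppose that $E_\beta\|\hat\beta-\beta\|^2\le R$ for all $\beta$ with support $S$. Then, for every $\alpha\in(0,1/2)$,*
$$-\log Q(S)\le\frac{\|X_S\|^2}{2(1-\gamma)}\Big(\sqrt s+\sqrt{\frac R{1-2\alpha}}\Big)^2+\frac s\gamma\log\frac1\alpha+s+s\log\Big(1+\frac R{\alpha s}\Big).$$
*In particular, suppose that $\ell\to\infty$, $R=O(H)$ and $\|X_S\|=O(1)$. The choices $\gamma=\ell^{-1/2}$ and $\alpha=1/\ell$ then give*
$$Q(S)\ge\exp\{-\|X_S\|^2R/2-o(H)\}. \tag{2}$$

A risk bound does not say which coefficients an estimator finds, and the estimator need never find all of them together. The proof deals with these two difficulties in turn. A fixed point argument produces a signal of squared length at most about $R$ at which every coefficient has a small chance of being found. Reverse hypercontractivity then combines the $s$ correlated runs, so that the cost of imitating this signal by noise is paid only once.

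Repeating the sampler gives a search algorithm, and hence a lower bound on the risk.

**Theorem 2.** *Assume (C1), (C2), and $\limsup_d\max_{|S|=s}\|X_S\|^2\le\kappa$, where $0<\kappa<\infty$. If an estimator has time exponent $\tau$ and risk exponent $\rho$ on $\mathcal L(\nu)$, then*
$$\kappa\rho\ge\nu+\{W(1-\nu)-\tau\}_+ .$$
*The bound $\kappa\rho\ge\nu$ holds without any restriction on computation.*

Theorem 2 allows correlated designs. Under (C3) it applies with $\kappa=1$.

## 3. PRIOR GROUP GARROTE

### 3.1 Definition

Fix rational numbers $\rho\in[\nu,1]$ and $\eta\in(0,1)$, and a search algorithm that handles volume $e^{(1-\rho)H}$. Set
$$\lambda^2=2(1+\eta)\ell,\qquad P=2(\rho+2\eta)H.$$
The estimator has three ingredients.

*Scores.* We run iterative hard thresholding [6] from $\beta^{(0)}=0$. Put $z^{(t)}=\beta^{(t)}+X^\top(Y-X\beta^{(t)})$, and let $\beta^{(t+1)}$ keep the $s$ entries of $z^{(t)}$ that are largest in absolute value. Let $z=z^{(t)}$ for $t=\lceil\log_2(2+\|Y\|)\rceil$. The score of predictor $k$ is $v_k=\min(z_k^2,\lambda^2)$.

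*Proposals.* Given weights $0\le a_k\le v_k$, repeat the following $\lceil2He^{2s}\rceil$ times. Draw disjoint sets $C_1,\dots,C_s$ of $\lfloor d/s\rfloor$ predictors each, uniformly at random. For every $(h_1,\dots,h_s)\in\{0,\dots,\lfloor\lambda^2\rfloor\}^s$, run the search algorithm with the listed groups and the blocks
$$B_i=\{k\in C_i:\lfloor a_k\rfloor=h_i\}.$$
The outputs that are admissible are the proposals. The random partition is color coding [2], and checking the candidates favored by the data is in the spirit of guessing decoders [14].

*Averaging.* Put $w_\emptyset=0$, and $w_U=1$ for admissible $U$. We decrease the criterion
$$F(x,w)=\sum_kv_k(1-x_k)^2+2Pw$$
over the convex hull of the points $(\mathbf 1_U,w_U)$, by the method of Frank and Wolfe [15]. Start at $(x,w)=(0,0)$. In each round, generate fresh proposals with the weights $a_k=v_k(1-x_k)$. For each proposal $U$, and for $U=\emptyset$, compute
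$$\mathrm{gain}(U)=a(U)-\sum_ka_kx_k-P(w_U-w).$$
If some gain exceeds one, move $(x,w)$ a fraction $1/(2s\lambda^2)$ of the way to the corresponding point $(\mathbf 1_U,w_U)$. Otherwise stop and return
$$\hat\beta_k=\begin{cases}z_k,&|z_k|>\lambda,\\ x_kz_k,&|z_k|\le\lambda.\end{cases}$$

The factors $x_k$ act as in Breiman's nonnegative garrote [8], so we call $\hat\beta$ the *prior group garrote*. Strong signals are kept whatever the list says. The list is used only to decide how far to shrink the weaker ones.

### 3.2 Asymptotic properties

**Theorem 3.** *Assume (C1)–(C3), and let the search algorithm have time exponent $\tau$. Then the prior group garrote has time exponent $\tau$. Moreover, uniformly over $\mathcal A\in\mathcal L(\nu)$,*

*(a)* $\ \sup_{\beta\in\Theta(\mathcal A)}E_\beta\|\hat\beta-\beta\|^2\le2\{\rho+2\eta+o(1)\}H$;

*(b)* $\ \sup_{|\mathrm{supp}\,\beta|\le s}E_\beta\|\hat\beta-\beta\|^2\le2\{1+\eta+o(1)\}H$.

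Part (a) rests on a dichotomy. If the true support has total weight below $P$, little is lost by missing it. If its weight exceeds $P$, it lies in a search instance of volume at most $e^{(1-\rho)H}$. Part (b) shows that a list in $\mathcal L(\nu)$ that turns out to be wrong costs only an arbitrarily small fraction of the benchmark risk.

## 4. RISK AND COMPUTING TIME

### 4.1 Main result

Let $\mathcal R(\tau,\nu)$ be the infimum of the risk exponents on $\mathcal L(\nu)$ of estimators with time exponent $\tau$.

**Theorem 4.** *Assume (C1)–(C3), and let $\tau\in[\tau_0,1]$ and $\nu\in[0,1]$.*

*(a) If $\tau>W(1-\nu)$, then $\mathcal R(\tau,\nu)=\nu$. If $\tau<W(1-\nu)$, then*
$$\mathcal R(\tau,\nu)\ge\nu+W(1-\nu)-\tau>\nu .$$

*(b) We have $\max\{\nu,W(1)-\tau\}\le\mathcal R(\tau,\nu)\le\max\{\nu,1-\tau\}$.*

*(c) The identity*
$$\mathcal R(\tau,\nu)=\max\{\nu,1-\tau\} \tag{3}$$
*holds for all $\tau$ and $\nu$ if and only if $W(1)=1$.*

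*Proof.* For (a), use Theorem 2, and use Theorem 3 with $\rho\downarrow\nu$ and $\eta\downarrow0$. The lower bound in (b) follows from Theorem 2 and $\mathcal L(0)\subseteq\mathcal L(\nu)$. The upper bound follows from Theorem 3 with exhaustive search, $\rho\downarrow\max(\nu,1-\tau)$ and $\eta\downarrow0$. If $W(1)=1$, then (b) gives (3). If $W(1)<\tau<1$, then (a) gives $\mathcal R(\tau,0)=0<1-\tau$. □

By Theorem 2 and part (b) at $\tau=1$, the minimax risk exponent with unlimited computation is $\nu$. Part (a) therefore identifies $W(1-\nu)$ as the critical time exponent for minimax estimation, whatever the complexity of the search problem may be. Identity (3) is formula (1) with $I=(1-\nu)H$ and $T=e^{\tau H}$.

For large constant sparsity, one number describes the critical time. Write $W_s$ for $W$ when $s$ is constant. Let $\omega=\inf_{k\ge2}W_k(1)\in[0,1]$ be the limiting exponent of orthogonal vectors relative to exhaustive search.

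**Corollary 5.** *For all $s,k\ge2$ and $u\in[0,1]$,*
$$\omega u\le W_s(u)\le W_k(1)u+k/s .$$
*Hence, under (C2) and (C3) with $s$ constant, the critical exponent in Theorem 4(a) tends to $\omega(1-\nu)$ as $s\to\infty$, uniformly in $\nu$.*

Thus, in this iterated limit, using $I$ nats of prior information takes time $e^{\omega I}$ up to a factor $d^{o(s)}$.

### 4.2 The full trade-off and the role of overlap

The randomized *strong exponential time hypothesis* (SETH) [19] is the following statement. For every $c<1$, there is a $q$ such that no randomized algorithm decides the satisfiability of $q$-CNF formulas with $m$ variables in time $O(2^{cm})$. Among our theorems, only part (b) below assumes it.

The *overlap* of a list is the largest number of its groups that share a predictor.

**Theorem 6.** *Assume (C1)–(C3).*

*(a) Suppose that estimators cannot read the list but may ask whether a given set is admissible. With at most $e^{(\tau+o(1))H}$ questions, $0\le\tau\le1$, and unlimited computation otherwise, the infimum of the risk exponents on $\mathcal L(\nu)$ is $\max\{\nu,1-\tau\}$.*

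*(b) Under randomized SETH, $W(1)=1$ and (3) holds. Identity (3) then remains true for lists of overlap at most $f=f_d$, provided that $f/\ell\to\infty$.*

*(c) For lists of overlap at most $f$, where $f\ge1$ and $f/\ell\to0$, the infimum of the risk exponents is $\nu$ for every $\tau\ge\tau_0$. For disjoint groups, polynomial time suffices.*

For example, suppose that (3) holds, $s$ is constant, and the list determines the support. For every real $t\in[1,s]$, the best risk in time $d^{t+o(1)}$ is then $2\sigma^2(s-t)\log d/n$ to first order. By contrast, the disjoint groups of [22] fall under part (c), where there is no trade-off. Under SETH, the change occurs when the overlap is of order $\log(d/s)$.

### 4.3 Selection of weak signals

With unlimited time, a list in $\mathcal L(0)$ reveals the support however weak the signals are. A time limit can restore a threshold.

**Theorem 7.** *Assume (C1)–(C3), and let $\tau\in[\tau_0,1]$ and $\mu>0$. Consider all $\mathcal A\in\mathcal L(0)$ and all $\beta\in\Theta(\mathcal A)$ whose nonzero entries are at least $\sqrt{2\mu\ell}$ in absolute value.*

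*(a) If $\tau>0$ and $\mu>1-\tau$, an algorithm with time exponent $\tau$ returns $\mathrm{supp}\,\beta$ with probability tending to one uniformly.*

*(b) If $\mu<W(1)-\tau$, no algorithm with time exponent $\tau$ returns $\mathrm{supp}\,\beta$ with probability at least $1/2$ uniformly for all large $d$.*

When $W(1)=1$ and $\tau>0$, the threshold in the original units is therefore $\sigma\sqrt{2(1-\tau)\log(d/s)/n}$.

## 5. DISCUSSION

For overlapping prior-informative groups, efficient minimax estimation and efficient combinatorial search are the same problem at the level of exponents. A faster search algorithm can be inserted into the prior group garrote. Conversely, an estimator that improves on (1) by a fixed fraction of the benchmark would improve the exponent of exhaustive search.

The results have several limits. The lower bounds are worst cases over lists and count the time spent preprocessing a list, so they do not show that a particular pathway database is hard to use. The sharp constants require Gaussian errors and (C3). If $W(1)<1$, the critical time is still determined, but our bounds on the risk below that time need not agree. Finally, for bounded overlap our algorithm runs in time $de^{o(H)}$, which need not be polynomial when $s$ grows. We leave open whether polynomial time suffices there.

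## APPENDIX

### Proof of Theorem 1

For a bounded measurable $\psi\ge0$ and $Z\sim N(0,I_n)$, let $\mathcal U\psi(z)=E\psi(\sqrt{1-\gamma}\,z+\sqrt\gamma\,Z)$. Borell's reverse hypercontractive inequality [7] states that $\|\mathcal U\psi\|_q\ge\|\psi\|_p$ under the standard Gaussian measure whenever $q<p<1$ and $(1-\gamma)(1-q)\le1-p$. For $q=0$ and $p=\gamma$, it reads
$$E\log\mathcal U\psi(Z)\ge\gamma^{-1}\log E\psi(Z)^\gamma. \tag{A.1}$$
Liu, van Handel and Verdú [23] used inequalities of this kind to prove converses in information theory. We first prove a lemma about general selection rules.

**Lemma 8.** *Run the sampler with any, possibly randomized, selection rule $\Lambda$. Let $|S|=s$. Suppose that, for some $\theta\in\mathbb R^d$, $M\ge1$ and $\alpha>0$,*
$$\Pr\nolimits_\theta(k\in\Lambda,\ |\Lambda|\le M)\ge\alpha\quad\text{for all }k\in S.$$
*Then*
$$-\log Q(S)\le\frac{\|X\theta\|^2}{2(1-\gamma)}+\frac s\gamma\log\frac1\alpha+s\log\frac{eM}s .$$

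*Proof.* Let $\phi_k(y)=\Pr(k\in\Lambda,|\Lambda|\le M\mid Y=y)$. Given $Z_0$, the $s$ picks are independent, and each equals $k$ with probability at least $\mathcal U\phi_k(Z_0)/M$. Hence
$$Q(S)\ge s!\,M^{-s}E\Phi(Z_0),\qquad \Phi=\prod_{k\in S}\mathcal U\phi_k .$$
Put $\xi=X\theta/\sqrt{1-\gamma}$. A change of measure and Jensen's inequality give
$$\log E\Phi(Z_0)=\log E\big\{\Phi(Z_0+\xi)e^{-\xi^\top Z_0-\|\xi\|^2/2}\big\}\ge E\log\Phi(Z_0+\xi)-\|\xi\|^2/2 .$$
Now $\mathcal U\phi_k(z+\xi)=\mathcal U\psi_k(z)$, where $\psi_k(y)=\phi_k(X\theta+y)$. Since $0\le\psi_k\le1$, we have $E\psi_k(Z)^\gamma\ge E\psi_k(Z)\ge\alpha$. By (A.1), $E\log\Phi(Z_0+\xi)\ge(s/\gamma)\log\alpha$. The bound $s!\ge(s/e)^s$ finishes the proof. □

We turn to the theorem. Let $\Lambda=\{k:|\hat\beta_k|>1\}$, and choose $A>1+\sqrt{R/(1-2\alpha)}$. Identify the box $[1,A]^S$ with a set of vectors supported on $S$.

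The functions $p_k(\theta)=\Pr_\theta(k\in\Lambda)$ are continuous, because Gaussian shifts are continuous in total variation. Consider the map that sends each $\theta_k$, $k\in S$, to the point of $[1,A]$ nearest to $\theta_k+2\alpha-p_k(\theta)$. By Brouwer's theorem it has a fixed point $\theta$. At this point,
$$\theta_k>1\ \Rightarrow\ p_k(\theta)\le2\alpha,\qquad \theta_k<A\ \Rightarrow\ p_k(\theta)\ge2\alpha .$$

If $k\notin\Lambda$, then $|\hat\beta_k-\theta_k|\ge\theta_k-1$. The first implication therefore yields
$$R\ge(1-2\alpha)\sum_{k\in S}(\theta_k-1)^2 .$$
It follows that $\|\theta\|\le\sqrt s+\sqrt{R/(1-2\alpha)}$ and that every $\theta_k<A$. By the second implication, $p_k(\theta)\ge2\alpha$ for all $k\in S$.

Finally, $|\Lambda\setminus S|\le\|\hat\beta-\theta\|^2$, so Markov's inequality gives $\Pr_\theta(|\Lambda|>s+R/\alpha)\le\alpha$. Lemma 8 with $M=s+R/\alpha$ proves the first assertion. With $\gamma=\ell^{-1/2}$ and $\alpha=1/\ell$, the bound equals $\|X_S\|^2R/2+O(H\ell^{-1/2}\log\ell)$, which proves (2). □

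### Proof of Theorem 2

The asserted bound is at most one, so we may assume $\kappa\rho\le1$. By (2), uniformly over $\mathcal A\in\mathcal L(\nu)$ and its admissible sets $S$,
$$Q(S)\ge e^{-(\kappa\rho+o(1))H}. \tag{A.2}$$
A list of $s$ disjoint groups of size $\lfloor e^{\nu\ell}\rfloor$ has between $2^{-s}e^{\nu H}$ and $e^{\nu H}$ admissible sets. Summing (A.2) over them gives $\kappa\rho\ge\nu$.

Now take a solvable search instance of volume at most $e^{(1-\nu)H}$. One *trial* consists of the following three steps.

*Isolation.* This step is a blockwise form of the argument of Valiant and Vazirani [26]. For each block in turn, draw $h$ uniformly from $\{0,\dots,\lceil\log_2(d/s)\rceil\}$. Keep each candidate of the block independently with probability $2^{-h}$, and abandon the trial if none is kept.

Suppose that $t\ge1$ candidates of this block occur in solutions that have survived so far. If $h=\lceil\log_2t\rceil$, exactly one of them is kept with probability $t2^{-h}(1-2^{-h})^{t-1}\ge1/(2e)$. If this happens in every block, exactly one solution survives. That event has probability at least $e^{-O(s\log\ell)}=e^{-o(H)}$.

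*Duplication.* Let $m_i$ be the remaining size of block $i$. Draw $t_i$ uniformly among the powers of two in $[1,d/(sm_i)]$. The largest choices have product at least $2^{-s}e^H/\prod_im_i\ge2^{-s}e^{\nu H}$. Halving them one at a time, if necessary, shows that some choice satisfies
$$2^{-s}e^{\nu H}\le\prod_it_i\le e^{\nu H}. \tag{A.3}$$
Hence (A.3) holds with probability at least $e^{-o(H)}$.

Replace each candidate of block $i$ by $t_i$ predictors that inherit its group memberships. This uses at most $d$ predictors, and the others are placed in no group. Add the $s$ enlarged blocks as $s$ further groups. An admissible set must then take exactly one predictor from each block. If isolation succeeded, the admissible sets are exactly the $\prod_it_i$ copies of the surviving solution. Under (A.3), the list belongs to $\mathcal L(\nu)$.

*Sampling.* Run the sampler for this list, and check whether its output is a copy of a solution. By (A.2) and (A.3), the whole trial succeeds with probability at least
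$$e^{-(\kappa\rho-\nu+o(1))H}. \tag{A.4}$$

It remains to account for time and precision. The design is computed using (C2). The estimator sees its responses only to $b$ places. We generate the normal variables, and form the responses, to $b+\lceil10H\rceil$ places. This takes time polynomial in $b+H$ per entry, apart from an event of probability $O(2^{-10H})$ per entry on which we abandon the trial.

Each response entry is standard normal, so the approximation changes its rounded value with probability $O(2^{-10H})$. There are $e^{o(H)}$ entries. The discrete random choices can be simulated with the same accuracy. The trial is therefore simulated within total variation $e^{-2H}$, which is negligible compared with (A.4).

The simulated responses have $\log(3+\|Y\|)\le e^{o(H)}$, and the list has $J+s$ groups. Thus one trial has time exponent $\tau$. For any rational $c>\kappa\rho-\nu$, repeating it about $e^{cH}$ times finds a solution with probability at least $1/2$ for large $d$. Hence $W(1-\nu)\le\tau+\kappa\rho-\nu$. □

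### Proof of Theorem 3

Fix a set $S\supseteq\mathrm{supp}\,\beta$ of size $s$, chosen admissible in part (a). All estimates below are uniform in $\beta$ and $\mathcal A$, and $d$ is large.

*Step 1: the error of $z$.* Let $G=X^\top X$ and $g=X^\top\varepsilon$. We read $Y$ to $\lceil\log_2(nd)\rceil+1$ places. For the rounded response, $X^\top(Y-X\beta)=g+e$ with $\|e\|\le1$.

For any nonempty family $\mathcal G$ of sets of size at most $2s$, Gaussian concentration and a union bound give
$$\Pr\Big\{\max_{U\in\mathcal G}\|g_U\|>\sqrt{1+\delta}\,\big(\sqrt{2s}+\sqrt{2\log|\mathcal G|}+y\big)\Big\}\le e^{-y^2/2},\qquad y\ge0. \tag{A.5}$$
Put $\Gamma=1+\max_{|U|=2s}\|g_U\|$. Since $\log\binom d{2s}\le2H+2s$, we have $E\Gamma^4=O(H^2)$. Also, the event $\mathcal E=\{\Gamma\le6\sqrt H\}$ has probability at least $1-e^{-4H}$.

We have $z^{(t)}-\beta=g+e+(I-G)(\beta^{(t)}-\beta)$. Let $U=S\cup\mathrm{supp}\,\beta^{(t+1)}$. Since $\beta^{(t+1)}$ is a best $s$-sparse approximation to $z^{(t)}$,
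$$\|\beta^{(t+1)}-\beta\|\le2\|(z^{(t)}-\beta)_U\|\le2\Gamma+2\delta\|\beta^{(t)}-\beta\| .$$
Moreover, $(1-\delta)\|\beta\|\le\|(G\beta)_S\|\le\sqrt{1+\delta}\,\|Y\|+\Gamma$. For $\delta\le1/4$, this gives $\|\beta\|\le2\|Y\|+2\Gamma$. At the final value of $t$, therefore,
$$\|\beta^{(t)}-\beta\|\le2^{-t}\|\beta\|+4\Gamma\le7\Gamma .$$
Consequently,
$$z=\beta+g+r,\qquad \Delta:=\max_{|U|\le s}\|r_U\|\le1+7\delta\Gamma .$$
Thus $E\Delta^2=o(H)$, $E\Delta^4=O(H^2)$, and
$$E\|z_S-\beta\|^2=o(H). \tag{A.6}$$
On $\mathcal E$ we have $\Delta\le\zeta\sqrt H$, where $\zeta=H^{-1/2}+42\delta\to0$. On this event, at most $s$ indices satisfy $|r_k|>\zeta\sqrt\ell$.

*Step 2: large entries outside $S$.* Let $D=\sum_{k\notin S}z_k^2\mathbf 1\{|z_k|>\lambda\}$. Fix $q\in(0,1)$ with $q^2(1+\eta)>1$. For $k\notin S$, either $|g_k|\ge q|z_k|$ or $|r_k|\ge(1-q)|z_k|$. Hence
$$D\le q^{-2}\sum_kg_k^2\mathbf 1\{|g_k|>q\lambda\}+(1-q)^{-2}\sum_kr_k^2\mathbf 1\{|r_k|>(1-q)\lambda\}.$$
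The first sum has mean $O\big(d\lambda e^{-q^2\lambda^2/(2+2\delta)}\big)=o(H)$. The second is at most $\Delta^2$ on $\mathcal E$, and it is always at most $\lceil d/s\rceil\Delta^2$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(e^\ell He^{-2H})=o(1)$ to its mean. So
$$ED=o(H). \tag{A.7}$$

*Step 3: the proposals.* Let $\Omega=\sum_ke^{v_k/2}$. We claim that
$$\Pr(\Omega\le3se^{\lambda^2/2})\to1. \tag{A.8}$$
On $\mathcal E$, the indices that lie in $S$ or have $|r_k|>\zeta\sqrt\ell$ contribute at most $2se^{\lambda^2/2}$. Every other index satisfies $v_k\le\min(\xi_k^2,\lambda^2)+o(\ell)$, where $\xi_k=g_k/\sqrt{G_{kk}}$ is standard normal. Since $E\exp\{\min(\xi_k^2,\lambda^2)/2\}\le\lambda+1$, their contribution has mean at most $de^{o(\ell)}=o(se^{\lambda^2/2})$. Markov's inequality proves (A.8).

Suppose now that $S$ is admissible, that the event in (A.8) holds, and that the current weights satisfy $a(S)>P$. In one repetition, $S$ has one element in each $C_i$ with probability
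$$\lfloor d/s\rfloor^s\Big/\binom ds\ge e^{-2s}.$$
In that case, take $h_i=\lfloor a_k\rfloor$ for the element $k\in S\cap C_i$. The resulting instance has $S$ as a solution.

Every $k\in B_i$ has $v_k\ge h_i$, so $|B_i|\le e^{-h_i/2}\sum_{k\in C_i}e^{v_k/2}$. By the inequality of arithmetic and geometric means,
$$\prod_i|B_i|\le(\Omega/s)^se^{-(P-s)/2}\le e^{(1-\rho-\eta)H+2s}\le e^{(1-\rho)H}.$$
With probability at least $1/2$, the search algorithm therefore returns an admissible set $U$. This set satisfies
$$a(U)\ge\sum_ih_i\ge a(S)-s. \tag{A.9}$$
Given the data and all earlier rounds, the probability that no repetition yields such a set is at most $e^{-H}$.

*Step 4: the averaging.* Throughout the iteration, $x\in[0,1]^d$ and $\sum_kx_k\le s$. A move of size $\epsilon=1/(2s\lambda^2)$ changes $F$ by
$$-2\epsilon\,\mathrm{gain}(U)+\epsilon^2\sum_kv_k\{\mathbf 1_U(k)-x_k\}^2\le-2\epsilon+2\epsilon^2s\lambda^2=-\epsilon .$$
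Since $F(0,0)-F(x,w)\le2s\lambda^2$, there are $O(H^2)$ rounds.

At termination, $\mathrm{gain}(\emptyset)\le1$. Thus
$$a(S)-\sum_ka_kx_k+Pw\le1+c \tag{A.10}$$
always holds with $c=s\lambda^2$.

In part (a), (A.10) holds with $c=P+s$ with probability tending to one. Indeed, if $a(S)\le P$, this follows again from $\mathrm{gain}(\emptyset)\le1$. If $a(S)>P$, it follows from $\mathrm{gain}(U)\le1$ for a proposal satisfying (A.9). By (A.8) and a union bound over the rounds, the probability that such a proposal is ever missing tends to zero. We may therefore choose a random $c$ in (A.10) with $Ec\le P+o(H)$ in part (a). In part (b) we take $c=2(1+\eta)H$.

Define
$$L=\sum_{k\in S}v_k(1-x_k)^2+\sum_{k\notin S}v_kx_k^2 .$$
Substituting $a_k=v_k(1-x_k)$ shows that $a(S)-\sum_ka_kx_k=L-\sum_{k\notin S}v_kx_k$. Let $V=\Delta+\max_U\|g_U\|$, where the maximum is over admissible sets. Each such set has $v(U\setminus S)\le V^2$. Since $(x,w)$ is a convex combination of the points $(\mathbf 1_U,w_U)$, inequality (A.10) gives
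$$L\le1+c+\sum_{k\notin S}v_kx_k-Pw\le1+c+(V^2-P)_+ .$$
By (A.5), $E(V-\sqrt{2\nu H})_+^2=o(H)$. As $P\ge2\nu H$, it follows that $EL\le Ec+o(H)$. The definition of $\hat\beta$ gives $\|\hat\beta-z_S\|^2\le L+D$. Together with (A.6) and (A.7), this proves both risk bounds.

*Step 5: computing time.* The search algorithm is called $O\{H^3e^{2s}(\lambda^2+1)^s\}=e^{o(H)}$ times. Replacing $\lambda^2$ and $P$ by nearby integers changes $s\lambda^2$ and $P$ by $O(s)$, which the bounds above absorb. All arithmetic is then exact on rational numbers. Their lengths grow linearly over the $O(\log(3+\|Y\|))$ thresholding steps and the $O(H^2)$ rounds. The random sets can be drawn with negligible error from finitely many bits. By (C2), the work outside the search calls is at most $de^{o(H)}\{(J+2)\log(3+\|Y\|)\}^{O(1)}$. Since $\tau\ge\tau_0$, the time exponent is $\tau$. □

### Proof of Corollary 5

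For the lower bound, let $u>0$. By monotonicity of $W_s$, it suffices to consider rational $u$. An instance with $s$ blocks of size at most $e^{\ell'}$ has volume at most $e^{uH}$ when regarded as an instance in a larger dimension with $\ell=\ell'/u+o(1)$. Hence $\omega\le W_s(1)\le W_s(u)/u$.

For the upper bound, take an instance of volume at most $e^{uH}$. Distribute its blocks among $k$ bins, always adding to a bin of smallest volume. Each bin then has volume at most $e^{uH/k+\ell}$.

Merge the blocks of each bin into one block whose candidates are tuples. A tuple belongs to a group if one of its members does, and an empty bin contributes the empty tuple. The result is an equivalent instance with $k$ blocks, for which the value of $H$ is at most $uH+k\ell+O(1)$. Since $W_k(1)\ge1/k$, the time allowed for solving it also covers its construction. Therefore
$$W_s(u)\le W_k(1)(u+k/s)\le W_k(1)u+k/s .$$
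Letting $s\to\infty$ and then taking the infimum over $k$ proves the last assertion. □

### Proof of Theorem 6

In all three parts, the lower bound $\nu$ follows from the disjoint groups used in the proof of Theorem 2.

(a) With exhaustive search, the prior group garrote uses the list only through $e^{(1-\rho+o(1))H}$ admissibility checks. This gives the upper bound.

For the lower bound, let the list consist of the singletons of a uniformly random set $S$ of size $s$. If the estimator asks at most $K$ questions, the sampler asks at most $sK$. Every answer is negative until $S$ itself is queried. So the sampler returns $S$ with probability at most $(sK+1)/\binom ds$. Comparison with (A.2) shows that the risk exponent is at least $1-\tau$.

(b) We use the block encoding of [27, 24]. Given a $q$-CNF formula with $m$ variables, take the least $d$ with $s\lfloor\log_2(d/s)\rfloor\ge m$. By (C1), the ratio of consecutive values of $H$ tends to one, so $H=(1+o(1))m\log2$.

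Split the variables into $s$ sets of size at most $\lfloor\log_2(d/s)\rfloor$. The candidates of block $i$ are the assignments to the $i$th set. Each clause defines the group of candidates that satisfy it. The solutions are exactly the satisfying assignments, the volume is $2^m\le e^H$, and $J=O(m^q)$. Satisfiability can thus be decided in time $O(2^{cm})$ for every $q$ and every $c>W(1)$. Randomized SETH gives $W(1)=1$.

For restricted overlap we use the sparsification lemma [20, 19]. For every $q$ and $\eta>0$, it writes a $q$-CNF formula, in time $2^{\eta m}m^{O(1)}$, as a disjunction of at most $2^{\eta m}$ $q$-CNF formulas on the same variables. In each of them, every variable occurs in at most $C(q,\eta)$ clauses.

The encodings of these formulas have overlap $O(\ell)$. The trials in the proof of Theorem 2 raise the overlap by at most one, so it stays below $f$ for large $d$. An estimator with exponents $\tau$ and $\rho$ on the lists in $\mathcal L(0)$ of overlap at most $f$ therefore decides satisfiability in time $O(2^{(\tau+\rho+2\eta)m})$, for every $q$ and $\eta$. Hence $\tau+\rho\ge1$. The upper bound is Theorem 4(b).

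(c) A list with an admissible set has $J\le sf=o(H)$. Replace the proposals by an admissible set that maximizes $a(U)$. It can be found by dynamic programming over the predictors, with a state that records the number of predictors chosen and the set of groups met. There are $O(ds2^J)\le de^{o(H)}$ states.

Inequality (A.9), in the form $a(U)\ge a(S)-s$, now always holds when $S$ is admissible. The proof of Theorem 3 therefore applies with any $\rho\ge\nu$ and time exponent $\tau_0$. For disjoint groups, a maximizer takes the heaviest predictor in each group and then the heaviest remaining predictors. This takes polynomial time. □

### Proof of Theorem 7

Here $S=\mathrm{supp}\,\beta$ is the only admissible set.

(a) Choose rational $\rho\ge1-\tau$ and $\eta>0$ with $\rho+2\eta<\min(\mu,1)$. Truncation at $\lambda$ is a contraction, so
$$\sqrt{v(S)}\ge\sqrt{2\min(\mu,1)H}-\|z_S-\beta\| .$$
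By (A.6), $v(S)>P$ with probability tending to one. Generate proposals once, with weights $a=v$ and exhaustive search. By Step 3 of the proof of Theorem 3, an admissible set is found with probability tending to one. That set is $S$.

(b) Suppose that such an algorithm exists. Apply Lemma 8 to its output, with $\theta=\sqrt{2\mu\ell}\,\mathbf 1_S$, $M=s$, $\alpha=1/2$ and $\gamma=\ell^{-1/2}$. This gives $Q(S)\ge e^{-(\mu+o(1))H}$. Using this bound in place of (A.2), the proof of Theorem 2 with $\nu=0$ yields $W(1)\le\tau+\mu$, a contradiction. □
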